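# The Price of Leaving the Reachable Set: A Sharp Lower Bound for Safe Gaussian Process Optimization on Long Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

SAFEOPT is guaranteed to find the best decision that can be reached from a seed through Lipschitz certificates. We determine what it costs to do better. The objective is drawn from a Gaussian process with squared exponential kernel, on a box with one side of $N$ lengthscales. The other sides, the safety threshold, and the variance of the Gaussian noise stay fixed as $N\to\infty$. Without a safety constraint, $N^{1+o(1)}$ evaluations find a near-optimal decision. We prove that doing so with no unsafe evaluation takes
$$\exp\Big(\big(\tfrac{\pi^2}{2\theta^2}+o(1)\big)\log^2N\Big)$$
evaluations, where $\theta$ is the persistence exponent of the process at the threshold. We also obtain the tradeoff below this budget. If the exponent is multiplied by $a^2$ with $0<a<1$, then $N^{1-a+o(1)}$ unsafe evaluations are necessary and sufficient. In particular, any algorithm that succeeds with a polynomial budget makes $N^{1-o(1)}$ unsafe evaluations. The lower bound covers all adaptive randomized algorithms. The matching algorithm rests on a sharp Remez-type inequality for the squared exponential kernel.

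## 1. Introduction

An experimenter who tunes a therapy or a controller often knows one acceptable setting and must avoid trying unacceptable ones. Sui et al. (2015) formalized this task and introduced SAFEOPT. Their guarantee compares the returned decision with the best one in a *reachable set*, which is grown from the seed using a Lipschitz bound. They argue that the global optimum is too much to ask of a safe algorithm.

Their paper also contains a reason to doubt this. It notes that the confidence intervals of the Gaussian process (GP) can certify decisions with no Lipschitz bound, and its synthetic experiment draws the objective from a GP with squared exponential kernel. Such an objective is analytic. Accurate measurements on one side of an unsafe region therefore carry information about the other side, and a patient algorithm can step across. We ask how much of the gap between the reachable and the global optimum can be closed with a given budget, and how much more can be gained by tolerating some unsafe trials.

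**Related work.** Later safe methods separate expansion from optimization (Sui et al., 2018), dispense with the Lipschitz constant (Berkenkamp et al., 2016; Bottero et al., 2024), or work along lines (Kirschner et al., 2019). Prajapat et al. (2024) remove the size of the reachable set from the sample complexity. The guarantees in this line of work refer to some form of reachable set. Baumann et al. (2021) reach disconnected regions by interrupting experiments with a backup controller, which is not available in our setting.

The closest negative result we know is that of Li et al. (2024). They show that a GP confidence rule cannot certify decisions beyond a certain distance from a given data set. It concerns one certification rule and does not determine the cost of global optimization. Algorithm-independent lower bounds for kernel bandits (Scarlett et al., 2017; Ma & Scarlett, 2026) involve no safety constraint, and neither does the analysis of large domains by Wüthrich et al. (2021).

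Several of our tools are classical. Noisy analytic functions can be extrapolated over a limited range (e.g., Demanet & Townsend, 2019). Our bound on that range uses the Poisson–Jensen argument of Szegő–Krein prediction theory (see Dym & McKean, 1976). Persistence exponents are studied, for example, by Dembo & Mukherjee (2015), and truncating a white noise convolution is a standard device for Gaussian fields (Muirhead & Vanneuville, 2020). Our extrapolation inequality is an analogue of the polynomial inequality of Remez (1936). Its proof adapts the idea behind the projection and "shove" theorems of Beurling (1933).

**Our contributions.** We consider a sample of the squared exponential GP on a box with one long side, of length $N$. Suppose an algorithm has $T$ evaluations, where $\log T$ is of order $\log^2N$, and at most $V$ of them may be unsafe, where $V$ is zero or a power of $N$. We prove that, to leading order, the best attainable value $u$ satisfies
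$$\frac{u^2}{2}=\min\Big\{\log N,\ \ \log(1+V)+\frac{\theta}{\pi}\sqrt{2\log T}\Big\}.\tag{1}$$
The reachable optimum stays bounded as $N$ grows, so the benchmark of Sui et al. can be exceeded by an unbounded amount. However, reaching even a fixed fraction of the global optimum with no unsafe evaluation requires a superpolynomial budget. We know of no earlier published superpolynomial separation between safe and unconstrained optimization of a GP sample that holds for all algorithms.

To match the constant in (1), one must cross every arrangement of unsafe regions that occurs in the sample, including several long ones separated by short safe ones. We prove a sharp inequality showing that, to leading order, no arrangement is worse than a single unsafe stretch of the same total length.

## 2. Problem Statement

Fix a dimension $d\ge1$, a width $w>0$, a threshold $h\in\mathbb R$, and a noise level $\sigma>0$. For an interval $I$, let $D_I=I\times[0,w]^{d-1}$. The decision set is $D=D_{[0,N]}$, and the seed set is $S_0=\{0\}$. We call the first coordinate of a point its *position*. The *axial distance* between two points is the distance between their positions.

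An algorithm with budget $T$ chooses at most $T$ decisions $x_t\in D$, adaptively and possibly at random. It observes $y_t=f(x_t)+n_t$, where the $n_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and then recommends a decision $\hat x\in D$. It knows all parameters of the problem. Its number of *violations* is
$$V=|\{t: f(x_t)<h\}|.$$

**Regularity assumptions.** The objective $f$ is a centered GP on $\mathbb R^d$ with kernel
$$k(x,x')=\exp(-|x-x'|^2/2),$$
conditioned on $f(0)\ge h$. After rescaling, this is a problem on the unit cube in which one coordinate has the short lengthscale $1/N$. We write $\mu_t$, $k_t$, and $\sigma_t^2(x)=k_t(x,x)$ for the usual posterior mean, covariance, and variance after $t$ observations, computed from the unconditioned prior.

The frequency of long unsafe regions is governed by the *persistence exponent*
$$\theta(u)=-\lim_{s\to\infty}\frac1s\log\mathbb P\big(f\le u\text{ on }D_{[0,s]}\big),\tag{2}$$
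where $\mathbb P$ is the unconditioned prior. Lemma 3 shows that the limit exists and lies in $(0,\infty)$. We put $\theta=\theta(h)$. It depends only on $h$, $w$, and $d$.

**Optimization goal.** We compare $f(\hat x)$ with $f^*=\max_Df$, and call $\hat x$ *$\epsilon$-optimal* if $f(\hat x)\ge f^*-\epsilon$. Throughout, $\Lambda=\log N$, and "w.h.p." means with probability tending to one as $N\to\infty$. The ratio $f^*/\sqrt{2\Lambda}$ tends to one in probability (Lemma 4). We measure budgets on the scale
$$T_a=\Big\lfloor\exp\Big(\frac{\pi^2a^2}{2\theta^2}\Lambda^2\Big)\Big\rfloor,\qquad a>0.\tag{3}$$

**Failure of naive approaches.** If $L$ is a Lipschitz constant of $f$ on $D$, the certificate $f(x')-L|x-x'|\ge h$ makes the whole segment from $x'$ to $x$ safe. The reachable set of Sui et al. therefore ends before the first entirely unsafe cross-section. The half-infinite box contains such a cross-section almost surely, by Lemma 6. Hence the reachable optimum is bounded in probability, while $f^*$ diverges.

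Unconstrained uncertainty sampling finds an $\epsilon$-optimal decision with $N\Lambda^{O(1)}$ evaluations (see the proof of Theorem 2). Our lower bound shows that it, like every other successful algorithm with a polynomial budget, incurs $N^{1-o(1)}$ violations.

## 3. The SWEEP Algorithm

SWEEP is the algorithm that shows our lower bound to be tight. It measures certified decisions to very high precision, so that the posterior can extrapolate across unsafe regions. It takes a risk only when no such measurement remains.

Given a budget $T$, let $X\subset D$ be a product grid that contains the corners of $D$ and has spacings between $1/(2T)$ and $1/T$. Set
$$\beta=2\log(NT|X|),\qquad \eta=N/\sqrt T .$$

> **Algorithm 1** SWEEP
>
> **Input:** grid $X$, GP prior, threshold $h$, budget $T$
>
> For $t=1,\dots,T$:
> 1. Set $S_t\leftarrow\{0\}\cup\{x\in X:\ \mu_{t-1}(x)-\beta^{1/2}\sigma_{t-1}(x)\ge h\}$.
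> 2. If some $x\in S_t$ has $\sigma_{t-1}(x)>\eta$, evaluate one such $x$.
> 3. Otherwise, if some $x\in X$ has $\sigma_{t-1}(x)>\Lambda^{-2}$, evaluate one of smallest position.
> 4. Otherwise, stop and return $\hat x\in\operatorname{argmax}_{x\in X}\mu_{t-1}(x)$.

**Confidence-based classification.** Line 1 uses the GP certificate suggested at the end of Section 4 of Sui et al. (2015). The set $S_t$ may be disconnected.

**Sampling criterion.** Line 2 is the thresholded uncertainty sampling rule of Prajapat et al. (2024). It applies to all of $S_t$, including decisions that are clearly suboptimal, because extrapolation needs them. We call an evaluation made in line 3 a *gamble*. While the confidence intervals are valid, only gambles can be unsafe.

**Discussion.** The two accuracy levels serve different purposes. Accuracy $\Lambda^{-2}$ suffices to certify a decision with a modest margin and to locate the maximum. The far smaller $\eta$ determines how long an unsafe region the posterior can see across.

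## 4. Theoretical Results

The lower bound starts from a limit on prediction that holds for every placement of the observations.

**Lemma 1.** *Suppose $n$ observations with noise variance $\varsigma^2$ are taken, and let $\ell\ge0$ satisfy $\sqrt n/\varsigma\le e^{\ell^2}$. Let $r\ge1$ be such that $\delta:=(4\ell+2)e^{-r^2/2}\le1/2$. If every observed point is at axial distance at least $\frac2\pi\ell+r$ from $z$, then $\sigma_n^2(z)\ge1-4\delta^2$.*

Thus $T$ observations say almost nothing about points farther away than roughly $\sqrt{2\log T}/\pi$. Our main theorem turns this into a bound on every algorithm.

**Theorem 1.** *In the setting of Section 2, fix $a>0$, $b\ge0$, and $\xi>0$. Uniformly over all algorithms with budget $T_a$, the probability of the event*
$$V\le N^b\quad\text{and}\quad f(\hat x)\ge\sqrt{2(a+b+\xi)\log N}$$
*tends to zero as $N\to\infty$.*

The theorem applies in particular to algorithms restricted to a finite subset of $D$, such as SAFEOPT and its variants with any confidence parameters.

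**Theorem 2.** *In the setting of Section 2, fix $a,\xi,\epsilon>0$. For large $N$, SWEEP with budget $T_a$ stops within its budget, and the following hold w.h.p.:*

- $f(\hat x)\ge f^*-\epsilon$,
- $V\le N^{1-a+\xi}$.

**Corollary 1.** *In the same setting, fix $a,\epsilon>0$ and let the budget be $T_a$.*

1. *The best probability of returning an $\epsilon$-optimal decision with $V=0$ tends to one if $a>1$, and to zero if $a<1$.*
2. *Let $a<1$ and $\xi>0$. The best probability of returning an $\epsilon$-optimal decision tends to one under the requirement $V\le N^{1-a+\xi}$, and to zero under the requirement $V\le N^{1-a-\xi}$.*
3. *Let $b\ge0$ and $\gamma>0$. The best probability of achieving both $V<N^b$ and $f(\hat x)\ge\gamma f^*$ tends to one if $\gamma^2<\min\{1,a+b\}$, and to zero if $\gamma^2>\min\{1,a+b\}$.*

Part 3 is the precise form of (1).

The idea behind Theorem 1 is as follows. With budget $T_a$, the range of prediction is about $a\Lambda/\theta$. Unsafe slabs of this length occur about once every $N^a$ units. To pass one, an algorithm must either sample inside it or jump to a point about which it knows almost nothing, and a constant fraction of such jumps are unsafe. With $N^b$ violations it can therefore visit a total length of only about $N^{a+b}$. It also cannot select that part of the domain for its high values, since it decides to approach each point before learning anything appreciable about it.

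**Extrapolating across scattered gaps.** Theorem 2 needs a converse to Lemma 1 in which the accurately known set is arbitrary. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $e^{-(s-s')^2/2}$ on $\mathbb R$.

**Theorem 3.** *For every $\lambda\in(0,2/\pi)$ there are $A,c>0$ such that, for all $\ell>0$ and all $g$ with $\|g\|_{\mathcal H}\le1$,*
$$\operatorname{Leb}\big\{s\in[-A\ell,0]:\ |g(s)|>e^{-\ell^2}\big\}\le\lambda\ell\quad\Longrightarrow\quad|g(0)|\le e^{-c\ell^2}.$$
*For $\lambda>2/\pi$, no such $A$ and $c$ exist.*

Only the total length of the unknown set enters the hypothesis. The same quantity controls the probability of an arrangement of unsafe slabs, which is why the two bounds meet. Complete proofs are in Appendix A.

## 5. Conclusions

For squared exponential GP samples on a box with one long side, we determined to leading order how reward, evaluations, and violations trade off. The reachable benchmark of SAFEOPT can be raised all the way to the global optimum, at a quasi-polynomial cost that no algorithm can avoid.

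Our results are average-case statements under a correctly specified prior, whereas the theorem of Sui et al. covers every function of bounded RKHS norm. We make no claim for other kernels, or for domains that are long in several directions, where unsafe regions can be bypassed. SWEEP depends on the analyticity of the kernel, which is a strong modeling assumption (see Karvonen & Oates, 2026), and we do not propose it for practical use. The lower bound shows that safety is expensive even when this assumption holds exactly.

## A. Proofs

**Note** Unless stated otherwise, we work under the unconditioned prior. The event $f(0)\ge h$ has a fixed positive probability, so whatever holds w.h.p. still does after conditioning on it. Constants $c,C>0$ may depend on the fixed parameters, but not on $N$ or the algorithm. We take $N$ large and set
$$K=(\log\Lambda)^2,\qquad\kappa=1/K.$$

**Lemma 2.** *The following hold for any sequence of observed points.*

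*(i) The function $\sigma_t$ is 1-Lipschitz.*

*(ii) If $\sigma_t(x)>0$, then $g=k_t(\cdot,x)/\sigma_t(x)$ satisfies $|g|\le\sigma_t$ and $g(x)=\sigma_t(x)$. Its restriction to any line, parametrized by arc length, lies in the unit ball of $\mathcal H$.*

*(iii) Every $g$ in the unit ball of $\mathcal H$ is entire, with $|g(z)|\le e^{(\operatorname{Im}z)^2}$ on $\mathbb C$ and $|g^{(n)}|\le\sqrt{2^nn!}$ on $\mathbb R$.*

*(iv) For a fixed noise variance and any unit cube $Q$, we have $\sum_{t\le n:\,x_t\in Q}\sigma_{t-1}^2(x_t)\le C\log^{d+1}(n+1)$.*

*Proof.* (i) The posterior variance of $f(x)-f(x')$ is at most $2-2k(x,x')\le|x-x'|^2$.

(ii) The bound $|g|\le\sigma_t$ is Cauchy–Schwarz. Write $k_t(\cdot,x)=k(\cdot,x)-\sum_i\alpha_ik(\cdot,x_i)$, with $\alpha$ the vector of posterior weights. Expanding gives $\|k_t(\cdot,x)\|_k^2=\sigma_t^2(x)-\sigma^2|\alpha|^2$. Restriction does not increase the RKHS norm.

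(iii) We have $g(z)=e^{-z^2/2}\sum_j\alpha_jz^j/\sqrt{j!}$ with $\sum_j\alpha_j^2\le1$, so $|g(z)|\le|e^{-z^2/2}|e^{|z|^2/2}=e^{(\operatorname{Im}z)^2}$. The squared norm of the functional $g\mapsto g^{(n)}(s)$ is the $2n$-th moment of the standard normal distribution, which is at most $2^nn!$.

(iv) Discarding the observations outside $Q$ only increases the variances. By Srinivas et al. (2010, Lemmas 5.3 and 5.4), the sum is then at most a constant times the maximal information gain on $Q$. That gain is $O(\log^{d+1}(n+1))$ by their Theorem 5. □

**Lemma 3.** *The limit (2) exists, lies in $(0,\infty)$, and is continuous in $u$.*

*Proof.* Let $p_u(s)$ be the probability in (2). Decreasing events of a Gaussian vector with nonnegative covariances are positively correlated (Pitt, 1982). By continuity of $f$, this applies to events of the form "$f\le u$ on a compact set". Thus $p_u(s+s')\ge p_u(s)p_u(s')$. On a small enough ball, $f\le u$ has positive probability, so covering by such balls gives $p_u(s)>0$. By subadditivity, the limit exists and is finite.

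The covariance matrix of $Y=(f(je_1))_{j=1}^n$ has operator norm at most $\sum_{j\in\mathbb Z}e^{-j^2/2}<3$. The Euclidean norm of $((Y_j-u)_+)_j$ is 1-Lipschitz in $Y$, and its mean is at least $\sqrt n\,\mathbb E(Y_1-u)_+$. By Gaussian concentration it vanishes with probability at most $e^{-cn}$. Hence $\theta(u)>0$.

Finally, Gaussian measures are log-concave, and the constraint $f\le u$ is jointly convex in $(f,u)$. So $p_u(s)$ is log-concave in $u$. Therefore $\theta(\cdot)$ is convex and finite, hence continuous. □

**Lemma 4.** *There is a smooth stationary Gaussian field $\tilde f$, coupled with $f$, such that:*

*(i) the restrictions of $\tilde f$ to sets at mutual distance at least $\sqrt K$ are independent;*

*(ii) $\mathbb P(\sup_D|f-\tilde f|>\kappa)\le e^{-c\Lambda^2}$ and $\mathbb P(\sup_{D_{[0,K]}}|\nabla\tilde f|>K)\le e^{-cK^2}$;*

*(iii) if $|u-h|\le3\kappa$, $s\to\infty$, and $s=O(\Lambda)$, then $\mathbb P(\tilde f\le u\text{ on }D_{[0,s]})=e^{-(\theta+o(1))s}$.*

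*Moreover, $L:=\sup_D|\nabla f|$ has $\mathbb EL=O(\sqrt\Lambda)$, and $f^*/\sqrt{2\Lambda}\to1$ in probability.*

*Proof.* Write $f=q*\mathcal W$, where $\mathcal W$ is white noise and $q(x)=(2/\pi)^{d/4}e^{-|x|^2}$. Fix a smooth function $\chi$ that equals one for $|x|\le1/4$ and zero for $|x|\ge1/2$. Put $\tilde q=q\,\chi(\cdot/\sqrt K)$ and $\tilde f=\tilde q*\mathcal W$. Then (i) holds, and $\|q-\tilde q\|_{H^{d+1}}\le e^{-cK}$ in the Sobolev norm.

For a Schwartz function $p$ and a unit cube $Q$, Sobolev embedding gives $\mathbb E\|p*\mathcal W\|_{C^1(Q)}\le C\|p\|_{H^{d+1}}$. Gaussian concentration then gives
$$\mathbb P\big(\|p*\mathcal W\|_{C^1(Q)}>C(1+s)\|p\|_{H^{d+1}}\big)\le e^{-s^2},\qquad s\ge0.$$
Take a union bound over unit cubes. The choices $(p,s)=(q-\tilde q,\Lambda)$ and $(\tilde q,cK)$ give (ii), because $\Lambda e^{-cK}=o(\kappa)$. The choice $p=q$ gives the bound on $\mathbb EL$.

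The probability in (iii) lies between $p_{h-4\kappa}(s)-e^{-c\Lambda^2}$ and $p_{h+4\kappa}(s)+e^{-c\Lambda^2}$. Monotonicity in the level and Lemma 3 give the claim.

For the upper bound on $f^*$, take a union bound over a $1/\Lambda$-net of size $O(N\Lambda^d)$, and use that $L\le\Lambda$ w.h.p. For the lower bound, use (ii) and $\lfloor N/\sqrt K\rfloor$ independent values of $\tilde f$, each of variance $1-o(1)$. □

**Lemma 5.** *For $j=1,2$, let $g_j=\sum_m\alpha_{jm}k(\cdot,x_{jm})$ be a finite sum with $\|g_j\|_k\le1$ and $\sum_m|\alpha_{jm}|\le e^{\ell_j^2}$, where $0\le\ell_j\le\ell$. Suppose that all $x_{1m}$ have position at most $0$ and all $x_{2m}$ have position at least $s$, where $s\ge\frac2\pi(\ell_1+\ell_2)+r$ and $r\ge1$. Then*
$$|\langle g_1,g_2\rangle_k|\le(4\ell+2)e^{-r^2/2}.$$

*Proof.* Let $s_{jm}$ be the position of $x_{jm}$. Choose real unit vectors $\phi_{jm}$ whose inner products are the values of the kernel on the remaining $d-1$ coordinates. Define the entire vector-valued functions
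$$F_1(\omega)=\sum_m\alpha_{1m}e^{-i\omega s_{1m}}\phi_{1m},\qquad F_2(\omega)=\sum_m\alpha_{2m}e^{i\omega(s_{2m}-s)}\phi_{2m}.$$
In the upper half-plane, $|F_j|\le e^{\ell_j^2}$. With $\varphi$ the standard normal density,
$$\int|F_j|^2\varphi\,d\omega=\|g_j\|_k^2\le1,\qquad\langle g_1,g_2\rangle_k=\int F_1(\omega)^{\mathsf T}F_2(\omega)\,e^{i\omega s}\varphi(\omega)\,d\omega.$$

Let $v_j(\omega)=\min\{\omega^2/4,\ell_j^2\}$, and let $P(t)=r/(\pi(r^2+t^2))$ be the Poisson kernel. The function $\min\{\cdot,\ell_j^2\}$ is concave and subadditive, so $\frac12[v_j(\omega+t)+v_j(\omega-t)]\le v_j(\omega)+v_j(t)$. Hence
$$\int P(t)v_j(\omega+t)\,dt\le v_j(\omega)+\frac r\pi\int\frac{v_j(t)}{t^2}\,dt=v_j(\omega)+\frac2\pi\ell_jr.$$
Since $e^{-2v_j}\le\sqrt{2\pi}\,\varphi+e^{-2\ell_j^2}$, we also have
$$\int P(t)\,\big(|F_j|^2e^{-2v_j}\big)(\omega+t)\,dt\le\frac{\sqrt{2\pi}}{\pi r}+1\le2.$$
The function $\log|F_j|$ is subharmonic and bounded above in the upper half-plane, so it is at most its Poisson integral. The last two displays and Jensen's inequality give, for real $\omega$,
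$$|F_j(\omega+ir)|\le\sqrt2\,\exp\big(v_j(\omega)+\tfrac2\pi\ell_jr\big).$$
Now shift the contour in the formula for the inner product to $\mathbb R+ir$. This yields
$$|\langle g_1,g_2\rangle_k|\le2e^{\frac2\pi(\ell_1+\ell_2)r-sr+r^2/2}\int e^{v_1+v_2}\varphi\,d\omega\le2e^{-r^2/2}\int e^{v_1+v_2}\varphi\,d\omega.$$
The range $|\omega|\le2\ell$ contributes at most $4\ell/\sqrt{2\pi}\le2\ell$ to the last integral. The remaining range contributes at most $2\int_{2\ell}^\infty e^{2\ell^2}\varphi\le1$. □

*Proof of Lemma 1.* The posterior variance depends only on the observed points, so we may treat them as fixed. A combination $\sum_m\alpha_my_m$ has variance $\|\sum_m\alpha_mk(\cdot,x_m)\|_k^2+\varsigma^2|\alpha|^2$. If this equals one, the RKHS norm is at most one and $\sum_m|\alpha_m|\le\sqrt n/\varsigma\le e^{\ell^2}$.

Write $\mu_n(z)=Y_-+Y_+$, where the two terms are combinations of the observations to the left and to the right of $z$. Let $s_\pm$ be their standard deviations. By Lemma 5, with $\ell_j=0$ for the variable $f(z)$, any two of $Y_-$, $f(z)$, $Y_+$ have correlation at most $\delta$ in absolute value.

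The quantity $\upsilon=1-\sigma_n^2(z)$ equals both $\operatorname{Var}\mu_n(z)$ and $\operatorname{Cov}(\mu_n(z),f(z))$. Therefore
$$\tfrac14(s_-+s_+)^2\le s_-^2+s_+^2-s_-s_+\le\upsilon\le\delta(s_-+s_+),$$
which gives $\upsilon\le4\delta^2$. □

**Note** In Lemmas 6–8, fix $a,b,\xi$ and an algorithm as in Theorem 1. If $a+b\ge1$, the theorem follows from Lemma 4. Otherwise we decrease $\xi$ so that $a+b+\xi<1$. We make three reductions.

- The algorithm makes exactly $T=T_a$ queries. Unused ones go to the seed, which is safe under the conditioned prior.
- Its recommendation is one more query, $x_{T+1}=\hat x$. At most $V+1$ queries are then unsafe.
- The noise has standard deviation $\varsigma=1/N$. The algorithm can add the missing noise itself.

Let $\mathcal F_t$ be generated by the internal randomness and $y_1,\dots,y_t$. Then $x_{t+1}$ is $\mathcal F_t$-measurable, and the law of $f$ given $\mathcal F_t$ is the usual posterior. Put
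$$B=(a+\xi/4)\Lambda/\theta,\qquad W=N^{a+\xi/2}.$$
Partition $[0,N]$ into *segments* with lengths between $W$ and $2W$.

For $\ell^2=\log(N\sqrt{T+1})$, equation (3) gives $\frac2\pi\ell=(a+o(1))\Lambda/\theta$. So Lemma 1 implies that, for $t\le T+1$,
$$\sigma_t^2(z)\ge1-e^{-c\Lambda^2}\quad\text{if }x_1,\dots,x_t\text{ are at axial distance at least }B-1\text{ from }z.\tag{4}$$

**Lemma 6.** *W.h.p., the interior of every segment contains a closed interval $I$ of length $B$ with $f<h$ on $D_I$.*

*Proof.* In the interior of each segment, choose at least $W/(3B)$ intervals of length $B$ at mutual distance at least $B$. By Lemma 4, the events "$\tilde f\le h-2\kappa$ on $D_I$" are independent, and each has probability $N^{-a-\xi/4+o(1)}$. They all fail with probability at most $\exp(-N^{\xi/4-o(1)})$. Take a union bound over the segments and apply Lemma 4(ii). □

Let $Z$ be a $1/\Lambda$-net of $D$ with at most $C\Lambda^d$ points in each slab of unit length. Let $z_t\in Z$ be a point nearest to $x_t$. For $z\in Z$, let $J_z$ be the first $t\le T+1$ for which $x_t$ is at axial distance less than $B-1$ from $z$, with $J_z=T+2$ if there is none. Then $J_z-1$ is a stopping time. Put $M_z=\mu_{J_z-1}(z)$.

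**Lemma 7.** *W.h.p., $L\le\Lambda$, $|M_z|\le1$ for all $z\in Z$, and both $\mathbb E[L\mid\mathcal F_{t-1}]\le\Lambda$ and $|n_t|\le1$ for all $t\le T+1$.*

*Proof.* We have $1=\mathbb Ef(z)^2=\mathbb EM_z^2+\mathbb E\sigma_{J_z-1}^2(z)$, so $\mathbb EM_z^2\le e^{-c\Lambda^2}$ by (4). Apply Chebyshev's inequality and a union bound over $Z$. The claims about $L$ follow from $\mathbb EL=O(\sqrt\Lambda)$ by the inequalities of Markov and Doob. The claim about the noise fails with probability at most $(T+1)e^{-N^2/2}\to0$. □

**Lemma 8.** *W.h.p., if $V\le N^b$, then the positions of $x_1,\dots,x_{T+1}$ meet at most $\Lambda^2N^b$ segments.*

*Proof.* Call $x_t$ a *leap* if its axial distance from every earlier query is at least $B$. In particular, $x_1$ is a leap. Call a leap *blind* if $\mu_{t-1}(x_t)\le2$. Both properties are $\mathcal F_{t-1}$-measurable.

At a leap, the conditional standard deviation of $y_t$ is at least $1/2$ by (4). At a blind leap, the event $y_t<h-1$ therefore has conditional probability at least $p:=\Phi(-2|h-3|)>0$, where $\Phi$ is the normal distribution function. Let $\Sigma_t$ count the blind leaps up to time $t$, and let $\Sigma'_t$ count those whose observation is below $h-1$. Since $1-p(1-e^{-1})\le e^{-p/2}$, the process $\exp(p\Sigma_t/2-\Sigma_t')$ is a supermartingale. With probability at least $1-1/N$,
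$$\Sigma_{T+1}\le\tfrac2p(\Sigma'_{T+1}+\Lambda).$$

Assume this, together with the events of Lemmas 6 and 7. If $x_t$ is a leap, then $J_{z_t}=t$, so
$$\mu_{t-1}(x_t)\le M_{z_t}+\mathbb E[L\mid\mathcal F_{t-1}]/\Lambda\le2.$$
Thus every leap is blind. Also, $y_t<h-1$ implies $f(x_t)<h$. Hence there are at most $\frac2p(V+1+\Lambda)$ leaps.

Join two queries when their axial distance is less than $B$. The earliest query of each connected component is a leap. A component that meets $j$ segments passes completely through at least $j-2$ of them. In each of those it has an unsafe query, since it cannot step over the interval from Lemma 6. The number of segments met is therefore at most $\frac4p(V+1+\Lambda)+V+1$, and the claim follows. □

*Proof of Theorem 1.* For $z\in Z$, let $\mathcal A_z$ be the event that $J_z\le T+1$, that $|M_z|\le1$, and that $x_1,\dots,x_{J_z}$ meet at most $\Lambda^2N^b$ segments. This event belongs to $\mathcal F_{J_z-1}$.

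Among the $z$ for which $\mathcal A_z$ occurs, consider the largest $J_z$. All such $z$ lie within axial distance $B$ of the segments met by that time. Hence, surely,
$$\sum_z\mathbf 1_{\mathcal A_z}\le C\Lambda^{d+2}N^bW=N^{a+b+\xi/2+o(1)}.$$
Given $\mathcal F_{J_z-1}$, the value $f(z)$ is normal with mean $M_z$ and variance at most one. With $u=\sqrt{2(a+b+\xi)\Lambda}$, we obtain
$$\mathbb P\big(\exists z:\ \mathcal A_z\text{ and }f(z)\ge u-1\big)\le e^{-(u-2)^2/2}\sum_z\mathbb P(\mathcal A_z)\le N^{-\xi/2+o(1)}.$$
On the events of Lemmas 7 and 8, the conditions $V\le N^b$ and $f(\hat x)\ge u$ imply both $\mathcal A_z$ and $f(z)\ge u-1$ for $z=z_{T+1}$. None of the probability bounds depends on the algorithm. □

**Note** We now prove Theorem 3, using standard potential theory (Ransford, 1995; Saff & Totik, 1997, Chapter II). Define the convex domain
$$\Omega=\big\{x+iy:\ |y|<1,\ \ x<\tfrac2\pi(1-y\operatorname{artanh}y)\big\}.$$
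Let $G$ be its Green function, write $G\nu=\int G(\cdot,z)\,d\nu(z)$, and let $d_\Omega$ be its hyperbolic distance, with curvature $-1$. We use three facts.

- *Green function.* We have $G=\log\coth(d_\Omega/2)=2\sum_{j\text{ odd}}e^{-jd_\Omega}/j$. So increasing the distance between two points by $\Delta\ge0$ multiplies $G$ by at most $e^{-\Delta}$.
- *Harnack's inequality.* A nonnegative harmonic function $H$ satisfies $H(z')\ge e^{-d_\Omega(z,z')}H(z)$.
- *Domination principle.* Let $\nu$ be a finite measure with compact support in $\Omega$ and $\int G\nu\,d\nu<\infty$. If $G\nu$ is bounded $\nu$-almost everywhere by a nonnegative superharmonic function, then the same bound holds on all of $\Omega$.

**Lemma 9.** *There is a bounded continuous function $U$ on $\overline\Omega$, subharmonic in $\Omega$, such that $U(z)=(\operatorname{Im}z)^2$ on $\partial\Omega$, $U=-1$ on $(-\infty,0]$, and $U<0$ on $(0,2/\pi)$.*

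*Proof.* For $\operatorname{Re}\zeta>0$, put $\operatorname{arccot}\zeta=\pi/2-\arctan\zeta$ and
$$\psi(\zeta)=\frac2\pi(1-\zeta\operatorname{arccot}\zeta)=\frac2\pi\int_0^1\frac{t^2\,dt}{\zeta^2+t^2},$$
$$\Psi(\zeta)=\frac2\pi\big(\zeta+(1-\zeta^2)\operatorname{arccot}\zeta\big)-1.$$
In the open fourth quadrant, $\operatorname{Im}\psi>0$. As a map of the Riemann sphere, $\psi$ extends continuously to the closed quadrant, with $\psi(-i)=\infty$ and $\psi(\infty)=0$. The boundary has three parts.

- As $\zeta$ runs from $0$ to $+\infty$, $\psi$ decreases from $2/\pi$ to $0$.
- For $\zeta=-iy$ with $0\le y<1$, we have $\operatorname{arccot}\zeta=\pi/2+i\operatorname{artanh}y$. So $\psi=\frac2\pi(1-y\operatorname{artanh}y)+iy$ and $\operatorname{Re}\Psi=y^2$.
- For $\zeta=-iy$ with $y>1$, we have $\operatorname{arccot}\zeta=i\operatorname{artanh}(1/y)$. So $\psi$ increases from $-\infty$ to $0$, and $\operatorname{Re}\Psi=-1$.

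Thus the boundary of the quadrant is mapped bijectively onto the spherical boundary of $\Omega^+=\Omega\cap\{\operatorname{Im}z>0\}$. The argument principle, applied to the bounded function $1/(\psi+i)$, shows that $\psi$ maps the quadrant conformally onto $\Omega^+$ and is a homeomorphism of the closures. By reflection, it maps the right half-plane conformally onto $\Omega\setminus(-\infty,0]$.

Define $U(\psi(\zeta))=\operatorname{Re}\Psi(\zeta)$. As $\zeta\to\infty$, $\Psi\to-1$. Near $\pm i$, the real part of $\operatorname{arccot}\zeta$ is bounded, its imaginary part grows logarithmically, and $\operatorname{Im}(1-\zeta^2)$ vanishes linearly. Hence $U$ is bounded, and it extends continuously with the stated values on $\partial\Omega$ and $(-\infty,0]$.

The minimum principle for bounded harmonic functions gives $U\ge-1$. So $U$ satisfies the sub-mean inequality on $(-\infty,0]$, and it is subharmonic in $\Omega$. Finally, $\Psi(0)=0$, and differentiation gives $\Psi'=2\zeta\psi'<0$ for $\zeta>0$. Hence $U<0$ on $(0,2/\pi)$. □

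*Proof of Theorem 3.* Let $\lambda<2/\pi$. By the Riesz decomposition, $U=H-Gm$, where $H\ge U$ is harmonic and $m$ is a positive Radon measure on $\Omega$. In particular,
$$H+1\ge0\ \text{ on }\Omega,\qquad Gm=H+1\ \text{ on }(-\infty,0].$$
Put $c=-U(\lambda)/2\in(0,1)$, and let $m_A$ be the restriction of $m$ to $(\lambda-A,0]$. By monotone convergence, we can fix $A>\lambda$ such that
$$H(\lambda)-Gm_A(\lambda)\le-c.\tag{5}$$

Let $g\not\equiv0$ satisfy the hypothesis, and set $u(z)=\ell^{-2}\log|g(\ell(z-\lambda))|$. We must show that $u(\lambda)\le-c$.

The function $u$ is subharmonic, and $u(z)\le(\operatorname{Im}z)^2$ by Lemma 2(iii). The subharmonic function $u-H\le u-U$ is therefore bounded above on $\Omega$, with nonpositive upper limits at all finite boundary points. By the extended maximum principle, $H-u\ge0$ on $\Omega$.

Let $E=\{x\in[\lambda-A,\lambda]:u(x)\le-1\}$. This is a closed set of measure at least $A-\lambda$. We may assume $\lambda\notin E$, as otherwise we are done. For $s\in(\lambda-A,0]$, define
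$$\tau(s)=\min\big\{x:\ \operatorname{Leb}(E\cap[\lambda-A,x])=s-(\lambda-A)\big\}.$$
Then $\tau(s)\in E$. The displacement $\tau(s)-s=\operatorname{Leb}([\lambda-A,\tau(s)]\setminus E)$ is nonnegative and nondecreasing.

By symmetry, $\Omega\cap\mathbb R$ is a hyperbolic geodesic. Translations to the left map $\Omega$ into itself, so by the Schwarz–Pick lemma the hyperbolic density is nondecreasing along this geodesic. It follows that $\Delta(s):=d_\Omega(s,\tau(s))$ is nondecreasing. Consequently,
$$d_\Omega(\tau(s),\tau(s'))=d_\Omega(s,s')+|\Delta(s)-\Delta(s')|,\tag{6}$$
$$d_\Omega(s,\lambda)=\Delta(s)+d_\Omega(\tau(s),\lambda).\tag{7}$$

Let $\nu$ be the image of the measure $e^{-\Delta}m_A$ under $\tau$. For $s\in(\lambda-A,0]$,
$$\begin{aligned}
G\nu(\tau(s))&\le\int e^{-|\Delta(s)-\Delta(s')|-\Delta(s')}\,G(s,s')\,dm_A(s')&&\text{by (6)}\\
&\le e^{-\Delta(s)}Gm(s)=e^{-\Delta(s)}(H(s)+1)\\
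&\le H(\tau(s))+1&&\text{by Harnack's inequality}\\
&\le(H-u)(\tau(s))&&\text{since }\tau(s)\in E.
\end{aligned}$$
The third line also shows that $\int G\nu\,d\nu<\infty$, because $H$ is bounded on $E$. The domination principle gives $G\nu\le H-u$ on $\Omega$. On the other hand, (7) gives
$$G\nu(\lambda)=\int e^{-\Delta(s)}G(\lambda,\tau(s))\,dm_A(s)\ge Gm_A(\lambda).$$
Together with (5), this shows that $u(\lambda)\le-c$.

Now let $\lambda>2/\pi$. It suffices to give counterexamples for each $A>\lambda$. In dimension one and with unit noise, make $n=\lceil\ell^6e^{2\ell^2}\rceil$ observations in $[-A\ell,-\lambda\ell]$, each at a point of largest current variance. By Lemma 2(iv), $n\sigma_n^2=O(\ell^5)$ on that interval, so $\sigma_n\le e^{-\ell^2}$ there for large $\ell$. Since $\log\sqrt n=\ell^2+O(\log\ell)$, Lemma 1 gives $\sigma_n(0)\to1$ as $\ell\to\infty$. The function of Lemma 2(ii) with $x=0$ then satisfies the hypothesis and violates the conclusion. □

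**Note** From here on, we run SWEEP with $T=T_a$ and the original noise variance $\sigma^2$. Then $\beta=O(\Lambda^2)$ and $\sqrt d/T\le\eta\le\Lambda^{-2}/2$. Put $\rho=K^{-2}/\sqrt d$. A *small cube* is an axis-parallel cube of side $\rho$ contained in $D$.

**Lemma 10.** *There is a deterministic $\ell=(\frac{\pi a}{2\theta}+o(1))\Lambda$ with the following property. If $\sigma_t\le\eta$ at all grid points of a small cube, then $\sigma_t\le e^{-\ell^2}$ within distance $3K$ of its center.*

*Proof.* By Lemma 2(i), $\sigma_t\le2\eta$ on the whole cube. Let $x$ be within distance $r=3K$ of the center. Restrict the function $g$ of Lemma 2(ii) to a ray from the center through $x$. Interpolate it by a polynomial at the $n$ points at distances $j\rho/(2n)$ from the center, $0\le j<n$. These points lie in the cube.

At $x$, the absolute values of the Lagrange basis polynomials sum to at most
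$$\sum_{j=0}^{n-1}\frac{(2nr/\rho)^{n-1}}{j!\,(n-1-j)!}=\frac{(4nr/\rho)^{n-1}}{(n-1)!}\le(4er/\rho)^n.$$
The interpolation remainder formula and Lemma 2(iii) give
$$\sigma_t(x)\le2\eta\,(4er/\rho)^n+(\sqrt2\,r)^n/\sqrt{n!}.$$
Take $n=\lceil\Lambda^2/\sqrt{\log\Lambda}\rceil$. Since $\log(r/\rho)=O(\log\log\Lambda)$, the first term is $T^{-1/2}e^{o(\Lambda^2)}$. The second is $\exp(-(1+o(1))\Lambda^2\sqrt{\log\Lambda})$. Define $e^{-\ell^2}$ to be their sum and use (3). □

For $j\ge1$, let *block* $j$ be the slab over $I_j=[(j-1)K,jK)$. Its *core* is the slab over $[(j-1)K,jK-\sqrt K]$. Call a block *good* if $|\nabla\tilde f|\le K$ on its core and $\tilde f>h+3\kappa$ somewhere on its core. Otherwise call it *bad*. By Lemma 4, blocks are bad independently, each with probability
$$p_{\rm bad}\le e^{-(\theta+o(1))K}.\tag{8}$$

Fix $\lambda\in(0,2/\pi)$, take $\ell$ from Lemma 10, and put $M=\lceil\Lambda\rceil$. Call block $j>M$ *obstructed* if at least $\lfloor\lambda\ell/K\rfloor$ of the $M$ preceding blocks are bad.

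Let $\mathcal E$ be the event that the following all hold:

- $|f(x)-\mu_{t-1}(x)|\le\beta^{1/2}\sigma_{t-1}(x)$ for all $x\in X$ and all rounds $t$;
- $\sup_D|f-\tilde f|\le\kappa$ and $L\le\Lambda$;
- the first $M$ blocks are good;
- $f\ge h+\kappa$ on $[0,\rho]^d$.

Under the conditioned prior, $\mathcal E$ holds w.h.p. Before conditioning, the first item fails with probability at most $T|X|e^{-\beta/2}=1/N$. The second follows from Lemma 4, and the third from $Mp_{\rm bad}\to0$. For the fourth, note that after conditioning $f$ is continuous with $f(0)>h$ almost surely, while $\rho$ and $\kappa$ tend to zero.

**Lemma 11.** *On $\mathcal E$, every gamble lies in an obstructed block.*

*Proof.* Let $x_t$ be a gamble in block $j$. Then $\sigma_{t-1}\le\eta$ on $S_t$, and $\sigma_{t-1}\le\Lambda^{-2}$ at all grid points whose position is smaller than that of $x_t$. Since $2\beta^{1/2}\Lambda^{-2}\le\kappa$, every $x\in X$ satisfies
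$$f(x)\ge h+\kappa\ \text{ and }\ \sigma_{t-1}(x)\le\Lambda^{-2}\quad\Longrightarrow\quad x\in S_t.\tag{9}$$

The core of a good block $i<j$ contains a small cube on which $\tilde f\ge h+2\kappa$, and hence $f\ge h+\kappa$. By (9), the grid points of this cube belong to $S_t$. Lemma 10 gives
$$\sigma_{t-1}\le e^{-\ell^2}\ \text{ on blocks }i\text{ and }i+1,\quad\text{for every good }i<j.\tag{10}$$

The grid points of $[0,\rho]^d$ also belong to $S_t$, by induction along grid edges from the seed. Indeed, a neighbor of a point of $S_t$ has $\sigma_{t-1}\le\eta+1/T\le\Lambda^{-2}$, so (9) applies to it. Thus $\sigma_{t-1}\le e^{-\ell^2}$ on block 1. Since $\sigma_{t-1}(x_t)>\Lambda^{-2}$ and the first $M$ blocks are good, (10) now forces $j>M$.

Let $A$ and $c$ be the constants of Theorem 3, and consider
$$g(s)=k_{t-1}(x_t+se_1,x_t)/\sigma_{t-1}(x_t).$$
By Lemma 2(ii), $\|g\|_{\mathcal H}\le1$ and $g(0)>\Lambda^{-2}>e^{-c\ell^2}$. By Theorem 3, the set of $s\in[-A\ell,0]$ with $|g(s)|>e^{-\ell^2}$ has measure greater than $\lambda\ell$.

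For large $N$ we have $A\ell\le MK$. So by (10), each corresponding point $x_t+se_1$ lies in block $j$ or in a bad block among the $M$ preceding ones. More than $\lambda\ell/K-1$ of those $M$ blocks are therefore bad, and block $j$ is obstructed. □

*Proof of Theorem 2.* Every evaluation has $\sigma_{t-1}^2(x_t)>\eta^2=N^2/T$. Covering $D$ by $O(N)$ unit cubes, Lemma 2(iv) bounds the sum of these variances by $N\Lambda^{O(1)}<N^2$. Hence SWEEP stops after fewer than $T$ evaluations.

When it stops, the posterior standard deviation is at most $\Lambda^{-2}$ on $X$. On $\mathcal E$, this gives
$$f(\hat x)\ge f^*-2\beta^{1/2}\Lambda^{-2}-\Lambda\sqrt d/T\ge f^*-\epsilon.$$

Every gamble has variance greater than $\Lambda^{-4}$. By Lemma 2(iv), each block contains at most $\Lambda^{C}$ gambles. The same two estimates show that SWEEP without line 2 is $\epsilon$-optimal w.h.p. after $N\Lambda^{O(1)}$ evaluations, as claimed in Section 2.

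On $\mathcal E$, all evaluations in line 2 are safe. By Lemma 11, $V$ is at most $\Lambda^C$ times the number of obstructed blocks meeting $D$. By (8), independence, and $\log M=o(K)$, a given block is obstructed with probability at most
$$(Mp_{\rm bad})^{\lfloor\lambda\ell/K\rfloor}\le e^{-(\theta+o(1))\lambda\ell}=N^{-a\pi\lambda/2+o(1)}.$$
Choose $\lambda$ so that $a(1-\pi\lambda/2)<\xi$. Markov's inequality then gives $V\le N^{1-a+\xi}$ w.h.p. □

*Proof of Corollary 1.* The negative statements follow from Theorem 1 and the convergence $f^*/\sqrt{2\Lambda}\to1$, together with $f(\hat x)\le f^*$. The positive statements in parts 1 and 2 follow from Theorem 2. When $a>1$, take $\xi<a-1$, so that $V<1$.

For part 3, choose $s$ with $\gamma^2<s<\min\{1,a+b\}$, and run SWEEP on the shorter box $D_{[0,N^s]}$. For that box, the given budget has parameter $a/s$ in (3). By Theorem 2 with a small enough $\xi$, w.h.p. $V\le N^{s-a+s\xi}<N^b$. By Theorem 2 and Lemma 4, $f(\hat x)/f^*\to\sqrt s>\gamma$ in probability. □
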